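# Random compression of high frequency kernel matrices through caustics of finite type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the number of samples needed to compress a high frequency kernel need not grow like any power of the wave number $k$, even when its phases and caustics are unknown. The kernels are Lagrangian distributions on a smooth embedded manifold whose caustics have a known finite type. For fixed $A\ge1$ and $\gamma>0$ and large $k$, a random algorithm reads at most $k^\gamma$ accurate values, in small clusters around uniformly distributed centers. With high probability it uses at most $k^\gamma$ operations and represents the kernel with uniform error $k^{-A}$. Finite type is necessary: without it, at least $ck^{1/5}$ samples can be required. A hierarchical version treats a singular diagonal. It applies to the Helmholtz Green's function of every smooth, nontrapping, compactly supported perturbation of free space in $\mathbb R^d$, $d\ge2$, with no assumption on the caustics. After $k^\gamma$ evaluations of this function, kernel sums over any $N$ polynomially separated points of a fixed bounded region cost $(N+k^d)k^\gamma$ operations.

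## 1 Introduction

Integral equation methods for wave problems repeatedly evaluate sums
$$
E_i=\sum_{j:\,y_j\ne x_i}K(x_i,y_j)\,q_j,\qquad i=1,\dots,N, \tag{1}
$$
with $N$ targets $x_i$ and $N$ sources $y_j$ in $\mathbb R^d$. For non-oscillatory kernels, the fast multipole method [2] and $\mathscr H$-matrices [3] exploit the low rank of far-field blocks. Chen and Cai [1] compress each such block from a fixed number of uniformly sampled rows and columns. Their method needs no formula for $K$, which is attractive for Green's functions of inhomogeneous media. Its accuracy deteriorates as the wave number $k$ grows, and they ask for a better remedy than enlarging the sample.

Two obstacles stand in the way. The ranks of far-field blocks grow like a power of $k$ [4]. Also, the smoothness condition used in [1] admits a bump of width $1/k$ in both variables, and finding it takes on the order of $k^{2d}$ samples. A remedy must therefore use the ray structure of the kernel.

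When that structure is given, directional and butterfly algorithms are available [5, 6]. Liu, Song, Burridge and Qian [7] treat a known medium without caustics. De Hoop, Uhlmann, Vasy and Wendt [8] treat caustics of a known canonical transformation.

When only kernel values are given, butterfly factorizations can be built at superlinear cost [9], recently with optimality guarantees [10]. Linear cost is achieved in [11] by sampling proxy indices. The closest results to ours are those of Yang [12] and of Chen, Zhang, Ho and Yang [13], who recover a single unknown phase from a few complete rows and columns. These methods read at least on the order of $N$ entries, with $N\asymp k^d$ for a resolved volume. They assume one phase or a complementary low-rank property, and do not give a sampling guarantee at caustics.

In this paper we prove three results. In each of them the kernel family, the accuracy exponent $A$ and the exponent $\gamma>0$ are fixed, and $k$ is sufficiently large. The kernel can be evaluated at chosen points, with error at most a fixed negative power of $k$.

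1. A wave field on a smooth embedded Lagrangian manifold, with caustics of a known finite type, is compressed to uniform error $k^{-A}$ from $k^\gamma$ non-adaptive random samples in $k^\gamma$ operations (Theorem 1).
2. If the manifold has a point of infinite type, polynomially many samples can be necessary, even for adaptive algorithms (Theorem 2). Finite type is thus exactly the condition under which all fields on the manifold, with their translates, can be sampled at subpolynomial cost.
3. The Helmholtz Green's function of a smooth nontrapping medium, homogeneous outside a compact set, is compressed from $k^\gamma$ values, including its singular near field. The sum (1) over polynomially separated points of a fixed bounded region then costs $(N+k^d)k^\gamma$ operations (Theorems 3 and 4). The algorithm is given one small separation constant and nothing else about the medium.

Near a caustic the field has many local frequencies and is expensive to sample. Our algorithm does not have to sample there. A uniformly chosen patch has few local frequencies with high probability, and finite type makes the points above the patches dense in the Lagrangian manifold. In phase space the caustic is not a singularity, so the field can be interpolated across it.

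Several ingredients are classical. We use the local normal form of Lagrangian distributions [14] and their concentration in wave packets [15, 16]. Ray directions were read from local samples in [17], and smooth phases were used to represent oscillatory functions in [18]. Our sparse Fourier step follows the aliasing and phase shift methods of [19, 20]. To our knowledge, the recovery across unknown caustics and the finite type criterion are new.

Section 2 defines the fields and gives the algorithm, and Section 3 analyzes it. Section 4 adds the hierarchical treatment of the diagonal. Section 5 applies the results to Green's functions, and Section 6 discusses their limits.

## 2 A random compression algorithm for wave fields

Put $w=k^{-1/2}$. A quantity is $O(k^{-\infty})$ if it is $O(k^{-j})$ for every $j$. Constants $C,c>0$ may depend on all fixed data, but not on $k$. Arithmetic, rounding, elementary functions and uniform random draws each cost one operation. Cutoff functions are chosen piecewise elementary.

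A phase space point is written $\rho=(z,\zeta)\in\mathbb R^{2n}$, where $\zeta$ stands for the plane wave $e^{ik\zeta\cdot z}$. For a kernel, $n=2d$ and $z=(x,y)$.

### 2.1 Phase space characteristics of high frequency kernels

**Definition 2.1 (Wave field).** Let $\Lambda\subset(0,1)^n\times\mathbb R^n$ be a smooth embedded Lagrangian submanifold, independent of $k$. A family $u=u_k$ is a *wave field with front* $\Lambda$ if, up to a uniformly $O(k^{-\infty})$ remainder, it is a fixed finite sum of integrals
$$
k^{n/2}e^{ikt|z|^2/2}\int_{\mathbb R^n}e^{ik(z\cdot\theta-S(\theta))}a(\theta)\,d\theta. \tag{2}
$$
In each term, $t\in\mathbb R$ and the real function $S\in C_c^\infty$ are independent of $k$. The amplitude $a=a_k$ is bounded in $C^\infty$ and supported in a fixed compact set $\Theta$. The chart
$$
\iota(\theta)=(\nabla S(\theta),\ \theta+t\nabla S(\theta))
$$
maps a neighborhood of $\Theta$ into $\Lambda$.

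This is the usual class of compactly microlocalized Lagrangian distributions [14]. It contains every integral $k^{j/2}\int_{\mathbb R^j}e^{ik\phi(z,\theta)}a(z,\theta)\,d\theta$, $j\ge0$, whose real nondegenerate phase parametrizes part of $\Lambda$ and whose amplitude is bounded in $C_c^\infty$. To obtain (2), one localizes, chooses $t$ so that $\zeta-tz$ is a coordinate on $\Lambda$, and applies stationary phase to the Fourier transform of $e^{-ikt|z|^2/2}u$.

**Definition 2.2 (Type).** The front has *type at most* $m$ if the Jacobian of the projection $\Lambda\ni(z,\zeta)\mapsto z$ has, at each point, a nonzero derivative of order at most $m$. In the chart $\iota$ this Jacobian is $\det S''$.

Type $0$ means that there are no caustics. A fold has type $1$, and the perfect focus of a spherical wave has type $n-1$.

Let $\Lambda_0$ be the union of the compact sets $\iota(\Theta)$. Let $\Lambda_1$ be a compact neighborhood of $\Lambda_0$ in $\Lambda$, covered by the same charts. From now on $u$ denotes the exact sum of the terms (2). The remainder is charged to the sample errors and to the final error.

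Fix a real tensor product window $\psi\in C_c^\infty((-1,1)^n)$ with $\sum_{j\in\mathbb Z^n}\psi(v-j)^2=1$. The wave packet transform of $u$ is
$$
V(z,\zeta)=\int u(z+wv)\,\psi(v)\,e^{-i\zeta\cdot v/w}\,dv .
$$
Expanding $u(wj+wv)\psi(v)$ in a Fourier series on $[-1,1]^n$ gives
$$
u(z)=2^{-n}\sum_{j,l\in\mathbb Z^n}V(wj,\pi wl)\,\psi(z/w-j)\,e^{i\pi l\cdot(z/w-j)}. \tag{3}
$$
Unlike $u$, the function $V$ locally has a single smooth phase.

**Lemma 1.** (a) For every $j$, $\ |V(\rho)|\le C_j\,(1+\operatorname{dist}(\rho,\Lambda_0)/w)^{-j}$.

(b) Each point of $\Lambda_0$ has a fixed neighborhood $U$ in $\mathbb R^{2n}$ on which
$$
V(\rho)=e^{ik\Psi(\rho)}\,b\big(\rho,\Gamma(\rho)/w\big). \tag{4}
$$
Here $\Psi$ is smooth and real, and $\Gamma:U\to\mathbb R^n$ is a submersion with zero set $\Lambda\cap U$. Both are independent of $k$. Every derivative of $b$ is bounded uniformly in $k$.

*Proof.* Consider one term (2). Set
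$$
\theta=\zeta-tz,\qquad \Gamma=z-\nabla S(\theta),\qquad \Psi=t|z|^2/2+z\cdot\theta-S(\theta).
$$
Integrate first in $v$, and write the integration variable of (2) as $\theta-w\omega$. This gives (4) exactly, with
$$
b(\rho,\nu)=\int e^{-i\nu\cdot\omega}e^{-iP(\theta,\omega)}a(\theta-w\omega)\,\psi_t(\omega)\,d\omega .
$$
Here $\psi_t$ is the Fourier transform of $\psi(v)e^{it|v|^2/2}$, and
$$
P(\theta,\omega)=\int_0^1(1-\sigma)\,\omega^TS''(\theta-\sigma w\omega)\,\omega\,d\sigma .
$$
The function $\psi_t$ is Schwartz, and all derivatives of $P$ are polynomially bounded in $\omega$, uniformly in $k$. Hence $b$ and its derivatives decay rapidly in $|\nu|$ and in $\operatorname{dist}(\theta,\Theta)/w$. Since $\operatorname{dist}(\rho,\iota(\Theta))\le C(|\Gamma|+\operatorname{dist}(\theta,\Theta))$, part (a) follows.

For (b) we combine the terms near a point $\rho_0\in\Lambda_0$. A term with $\rho_0\notin\iota(\Theta)$ is $O(k^{-\infty})$ near $\rho_0$ with all derivatives, and can be absorbed into $b$.

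Since $\Lambda$ is embedded, the functions $\Gamma_j$ of the other terms have the same zero set near $\rho_0$. Thus $\Gamma_j=\mathsf M_j\Gamma_1$ with smooth invertible matrices $\mathsf M_j$. Moreover $d\Psi_j=\zeta\cdot dz+\Gamma_j\cdot d\theta_j$, so $d(\Psi_j-\Psi_1)$ vanishes at all nearby points of $\Lambda$. Therefore $\Psi_j-\Psi_1=c_j+\Gamma_1^T\mathsf Q_j\Gamma_1$, with real constants $c_j$ and smooth real matrices $\mathsf Q_j$. Take $\Psi=\Psi_1$, $\Gamma=\Gamma_1$ and
$$
b(\rho,\nu)=\sum_je^{ikc_j}e^{i\nu^T\mathsf Q_j\nu}\,b_j(\rho,\mathsf M_j\nu).
$$
Its derivatives are bounded because each $b_j$ decays rapidly in its second argument. $\square$

### 2.2 Random wave packet compression

For a small $\delta>0$, to be fixed in the proof of Theorem 1, set
$$
R=\lceil k^\delta\rceil,\qquad r=1/R,\qquad \varepsilon=k^{-A-n},\qquad J=\lceil 2(A+n+3)/\delta\rceil .
$$
The degree $J$ does not depend on $k$, and
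$$
r^{J/2}\le k^{-3}\varepsilon. \tag{5}
$$
The notation $R^{O(1)}$ means $CR^{e}$, where the exponent $e$ depends only on $n$ and $m$. We also set
$$
N_0=R^{9n(2m+1)+1},\qquad N_1=N_0R^{7n+1},\qquad T=N_0N_1^2R^2,
$$
together with $M=\lceil k\rceil$ and $g=(1,3M,\dots,(3M)^{n-1})$. Fix $\chi\in C_c^\infty((-1,1)^n)$ with $\chi=1$ on $[-\frac12,\frac12]^n$.

**Algorithm 1: Random wave packet compression.**

1. *Sampling.* Draw $z_1,\dots,z_{N_0}$ independently and uniformly from $(0,1)^n$. Draw $p$ uniformly from the primes in $[T,2T]$. Extend $f_i(v)=\chi(v)u(z_i+wR^3v)$ with period $2$ in each variable. Evaluate each $f_i$ at $v_0+2jg/p$, for $0\le j<p$ and $v_0\in\{0,e_1/(2M),\dots,e_n/(2M)\}$.

2. *Local spectra.* Take normalized discrete Fourier transforms in $j$. Keep the entries for $v_0=0$ that have modulus at least $k^{-5}\varepsilon$. For each kept entry, find $l\in\mathbb Z^n$ by rounding, using that the $h$-th shift multiplies it by $e^{i\pi l_h/(2M)}$. This gives a trigonometric approximation of $f_i$.

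3. *Data.* Call $(z,\zeta)$ *visible* if $|z-z_i|_\infty\le wR^3/4$ for some $i$. At such points compute $V$ and $\nabla V$ from step 2. Let $\mathcal D$ be the set of visible points of $wr^8\mathbb Z^{2n}$ where the computed $|V|$ is at least $\varepsilon/20$.

4. *Front.* Tile $\mathbb R^{2n}$ by cubes $\mathcal C$ of side $r$, and write $j\mathcal C$ for concentric dilates. *Select* $\mathcal C$ if the computed $|V|$ is at least $\varepsilon/4$ somewhere in $\mathcal D\cap3\mathcal C$. For each selected cube, find a splitting $\rho=(s,s')$ of the coordinates into two groups of $n$, and a polynomial map $F$ of degree at most $J$, such that
$$
|s'-F(s)|_\infty\le wR\quad\text{on }\mathcal D\cap5\mathcal C . \tag{6}
$$
At the $s$-coordinate of the center of $\mathcal C$, require $|\partial^\alpha F|_\infty\le2$ for $|\alpha|=1$ and $|\partial^\alpha F|_\infty\le\log k$ for $|\alpha|\ge2$.

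5. *Phase and amplitude.* Put $W(s,\nu)=V(s,F(s)+w\nu)$, for $s$ in the projection of $\mathcal C$ and $|\nu|_\infty\le R^2$. Tile this domain by cubes of side $r^4$. On each apply Algorithm 2, using all points of $\mathcal D$ whose coordinates $(s,\nu)$ lie in it.

6. *Output.* The fits define $\tilde V$ on the part of each selected cube where $|\nu|_\infty\le R^2$. Set $\tilde V=0$ elsewhere. Define $\tilde u$ by (3) with $\tilde V$ in place of $V$.

**Algorithm 2: Phase and amplitude fit.** The input is a cube $Q$ and computed values of $W$ and $\nabla W$ on a finite set $Y\subset Q$.

1. Let $\beta$ be the largest computed $|W|$, or $0$ if $Y$ is empty. If $\beta<\varepsilon$, return $0$.
2. Find a real polynomial $\tilde\Phi$ of degree at most $J$ that minimizes $\max|\nabla\tilde\Phi-\operatorname{Im}(\nabla W/W)|_\infty$ over the data with $|W|\ge\beta/4$.
3. Divide each side of $Q$ into $R$ equal parts. On a subcube where no computed $|W|$ reaches $\varepsilon$, return $0$. Otherwise return $e^{i\tilde\Phi}\tilde b$, where the real and imaginary parts of $\tilde b$ are minimax polynomial fits of degree at most $J$ to those of $e^{-i\tilde\Phi}W$ on the data in that subcube.

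Every fit is a linear program with a bounded number of unknowns. It is solved in time linear in the number of constraints [21]. In step 4 of Algorithm 1 all splittings are tried.

## 3 Analysis of the compression algorithm

Until Section 3.3 the front has type at most $m$. We take $\delta$ so small that each of the finitely many quantities $R^{O(1)}$ below is at most $k^{1/10}$ for large $k$.

### 3.1 Uniform sampling of the front

**Lemma 2.** Suppose that the samples have errors at most $Ck^{-7}\varepsilon$. With probability at least $1-C/R$, the following statements hold.

(a) Every point of $\Lambda_1$ is within $r^8$ of a point of $\Lambda$ that lies above some $z_i$.

(b) Steps 1–3 take $R^{O(1)}$ operations. At visible points the errors in $V$ and $\nabla V$ are at most $Ck^{-4}\varepsilon$ and $C(1+|\zeta|)k^{-3}\varepsilon$, respectively.

*Proof.* (a) Cover the relevant parts of the charts by $C\varrho^{-n}$ balls of radius $\varrho=r^9$. At each center, the Taylor polynomial of degree $m$ of $\det S''$ has a coefficient of size at least $c$. Its remainder on the ball is $O(\varrho^{m+1})$. So the ball contains a point where $|\det S''|\ge c\varrho^m$, and the least singular value of $S''$ there is also at least $c\varrho^m$.

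By the inverse function theorem, $\nabla S$ maps the ball of radius $c\varrho^{m+1}$ about that point onto a set containing a ball of radius $c\varrho^{2m+1}$. All the $z_i$ miss this set with probability at most $\exp(-cN_0\varrho^{n(2m+1)})=e^{-cR}$. A union bound proves (a).

(b) Define
$$
\mathcal L(z)=\{l\in\mathbb Z^n:\operatorname{dist}((z,\pi wr^3l),\Lambda_0)\le wR^4\}.
$$
We first show that the Fourier coefficients of $f_i$ outside $\mathcal L(z_i)$ have absolute sum $O(k^{-\infty})$. By Lemma 1(a), the packets in (3) farther than $wR$ from $\Lambda_0$ contribute $O(k^{-\infty})$ with all derivatives. There are polynomially many other packets. One with frequency index $l'$ that meets the patch contributes at most $C_j(1+|r^3l-l'|)^{-j}$ to $\hat f_i(l)$, for every $j$. If $l\notin\mathcal L(z_i)$, then $|r^3l-l'|\ge cR^4$. This proves the claim.

The $2wR^4$-neighborhood of $\Lambda_0$ has volume at most $C(wR^4)^n$. Hence
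$$
\int\#\mathcal L(z)\,dz\le C(wr^3)^{-n}(wR^4)^n=CR^{7n}.
$$
By Markov's inequality, all the sets $\mathcal L(z_i)$ have at most $N_1$ elements, except with probability $C/R$.

Their elements satisfy $|l|_\infty\le M$. For two distinct elements, $(l-l')\cdot g$ is therefore a nonzero integer of size at most $Ck^n$. It has at most $C$ prime factors in $[T,2T]$. So $l\mapsto l\cdot g \bmod p$ is injective on every $\mathcal L(z_i)$, except with probability $CN_0N_1^2(\log T)/T\le C/R$.

On this event, each entry of a discrete transform is either $O(k^{-7}\varepsilon)$ or
$$
\hat f_i(l)e^{i\pi l\cdot v_0}+O(k^{-7}\varepsilon)
$$
for a single $l\in\mathcal L(z_i)$. For a kept entry, the angles $\pi l_h/(2M)$ are found with error $O(k^{-2})$, so rounding recovers $l$ exactly. Thus $f_i$ is recovered with uniform error $CN_1k^{-5}\varepsilon\le k^{-4}\varepsilon$. The stated errors follow from
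$$
V(z,\zeta)=w^{-n}\int u(z')\,\psi((z'-z)/w)\,e^{-ik\zeta\cdot(z'-z)}\,dz'
$$
and its derivatives.

A recovered plane wave $e^{ik\zeta'\cdot z}$ has transform $e^{ik\zeta'\cdot z}\hat\psi((\zeta-\zeta')/w)$. We drop it when $|\zeta-\zeta'|>wR$. Otherwise we compute $\hat\psi$ and $\nabla\hat\psi$ by the trapezoidal rule with step $r^2$. Both errors are $O(k^{-\infty})$, and only $R^{O(1)}$ grid points have to be examined. $\square$

We work on this event from now on. By Lemma 1(a), every point with $|V|\ge\varepsilon/30$ lies within $wR^{1/2}$ of $\Lambda_0$. This includes all points of $\mathcal D$.

### 3.2 Error analysis

For a smooth function $f$ on a cube $Q$ of side $\varrho$, let $\|f\|$ be its maximum norm on $Q$, and define its *defect*
$$
e(f)=\varrho^{J+1}\max_{|\alpha|=J+1}\|\partial^\alpha f\| .
$$

**Lemma 3.** The following hold with constants independent of $f$ and $\varrho$.

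(i) $\varrho^{|\alpha|}\|\partial^\alpha f\|\le C(\|f\|+e(f))$ for $|\alpha|\le J+1$.

(ii) If $\|f\|\ge e(f)$, then $|f|\ge\|f\|/2$ on some subcube of side $c\varrho$.

(iii) Given $c_0>0$, there are $c_1,C>0$ with the following property. If $Y\subset Q$ is $c_1\varrho$-dense in a subcube of side $c_0\varrho$, then $\|f\|\le C(\max_Y|f|+e(f))$.

*Proof.* Rescale to $\varrho=1$. The function $f$ is within $Ce(f)$ in $C^{J+1}$ of a polynomial of degree $J$. All norms on these polynomials are equivalent, which gives (i). It also gives $\|f\|\le C(\sup_{Q'}|f|+e(f))$ for every subcube $Q'$ of side $c_0$. Parts (ii) and (iii) now follow from the gradient bound in (i). $\square$

The next lemma allows the amplitude to vanish and requires no data where it is small.

**Lemma 4.** Let $1\le L\le R^3$, and let $Q$ have side $\varrho=r/L$. Suppose that $W=e^{i\Phi}b$ on $Q$, with $\Phi$ real and
$$
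|\partial^\alpha\Phi|\le CkL^{|\alpha|}\quad(1\le|\alpha|\le J+2),\qquad |\partial^\alpha b|\le CL^{|\alpha|}\quad(|\alpha|\le J+1).
$$
Suppose that the data on $Y$ have errors at most $k^{-2}\varepsilon$. Suppose also that $Y$ meets every subcube of side $r^2\varrho$ on which $|W|\ge\varepsilon/10$.

Then Algorithm 2 approximates $W$ within $3\varepsilon$ on $Q$. If it reaches step 2, then $\|\nabla(\tilde\Phi-\Phi)\|\le C/\varrho$.

*Proof.* By (5), $e(b)\le k^{-3}\varepsilon$. If $\|b\|>3\varepsilon$, Lemma 3(ii) gives a data point with $|W|\ge3\varepsilon/2$. So returning $0$ in step 1 causes error at most $3\varepsilon$.

Now let $\beta\ge\varepsilon$, so that $\|b\|\ge0.9\varepsilon$. By Lemma 3(ii), $|b|\ge\|b\|/2$ on a subcube of side $c\varrho$. The data are $Cr^2\varrho$-dense there, and all of these points are used in step 2. In particular $\beta\ge\|b\|/3$.

At every point used in step 2 we then have $|b|\ge c\|b\|$, while $|\nabla b|\le C\|b\|/\varrho$ by Lemma 3(i). Hence
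$$
\operatorname{Im}(\nabla W/W)=\nabla\Phi+O(1/\varrho)
$$
at these points. The data errors change the quotient by at most $Ck^{-2}(kL+1/\varrho)\le1$.

The Taylor polynomial of $\Phi$ has gradient error $CkLr^J\le1$, so the optimal misfit is $O(1/\varrho)$. The components of $\nabla(\tilde\Phi-\Phi)$ have defect at most $1$. Parts (iii) and (i) of Lemma 3 give
$$
\|\partial^\alpha(\tilde\Phi-\Phi)\|\le C\varrho^{-|\alpha|},\qquad 1\le|\alpha|\le J+1 .
$$

Consequently $f=e^{-i\tilde\Phi}W$ satisfies $\|\partial^\alpha f\|\le C\varrho^{-|\alpha|}$ for $|\alpha|\le J+1$. Its defect on each subcube of step 3 is at most $Cr^{J+1}$. If the algorithm returns $0$ there, the argument of the first paragraph gives $|f|\le3\varepsilon$. Otherwise the data are $Cr^2\varrho$-dense in a cube of side $cr\varrho$, and the minimax misfit is at most $Ck^{-2}\varepsilon$. Lemma 3(iii) gives $|f-\tilde b|\le Ck^{-2}\varepsilon$ on the whole subcube. $\square$

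We next show that step 4 locates the front, including the parts of a selected cube where the field is too weak to be seen.

**Lemma 5.** If $\mathcal C$ is not selected, then $|V|<\varepsilon$ on $\mathcal C$. If $\mathcal C$ is selected, step 4 has a solution. For every solution, $\Lambda$ is a graph $s'=F^*(s)$ with uniformly bounded derivatives in a ball of fixed radius about $\mathcal C$. On the projection of $5\mathcal C$,
$$
|\partial^\alpha(F-F^*)|\le CwR^{1+|\alpha|},\qquad|\alpha|\le J+1. \tag{7}
$$

*Proof.* **One large value produces many data points.** Suppose that $|V(\rho_0)|\ge\beta\ge\varepsilon/5$. Write $\rho_0=\iota(\theta_0)+w\nu_0$, with $\nu_0\in\mathbb R^{2n}$ and $|\nu_0|\le R^{1/2}$. Using (4), define
$$
f(\theta,\nu)=b(\rho,\Gamma(\rho)/w),\qquad\rho=\iota(\theta)+w\nu,
$$
on a cube of side $cr$ about $(\theta_0,\nu_0)$. Since $\Gamma\circ\iota=0$,
$$
\Gamma(\rho)/w=\int_0^1\Gamma'(\iota(\theta)+\sigma w\nu)\,\nu\,d\sigma .
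$$
Hence $|\partial^\alpha f|\le CR^{|\alpha|/2}$, and $e(f)\le\beta$ by (5).

By Lemma 3(ii), $|f|\ge\beta/2$ on a product $Q_1\times Q_2$ of cubes of side $c'r$. By Lemma 2(a), the points $\theta\in Q_1$ for which $\iota(\theta)$ lies above some $z_i$ are $Cr^8$-dense in $Q_1$. For each of them, $\iota(\theta)+wQ_2$ contains a visible grid point. That point belongs to $\mathcal D$ and has $|V|\ge\beta/2$. It lies within $wR$ of $\iota(\theta)$ and, for small $c$, within $r$ of $\rho_0$.

Taking $\rho_0\in\mathcal C$ and $\beta=\varepsilon$ proves the first assertion.

**Feasibility.** Let $\mathcal C$ be selected, and take a point of $\Lambda_0$ within $Cr$ of it. In a basis matrix of the tangent space there, choose the $n$ rows with the largest minor, and call these coordinates $s$. By Cramer's rule, $\Lambda$ is locally a graph over $s$ whose first partial derivatives at that point are at most $1$ in modulus.

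Since $\Lambda$ is embedded and $\Lambda_0$ is compact, this graph is all of $\Lambda$ in a ball of fixed radius, and its derivatives are uniformly bounded. Its Taylor polynomial meets the derivative constraints of step 4. Its residual on $\mathcal D\cap5\mathcal C$ is at most $CwR^{1/2}+Cr^{J+1}\le wR$.

**Correctness of every solution.** Apply the first part of the proof to the point of $3\mathcal C$ that caused the selection. The resulting data points lie in $5\mathcal C$. In the splitting found by the algorithm, write $\iota=(s(\theta),s'(\theta))$ and put
$$
H(\theta)=s'(\theta)-F(s(\theta)).
$$
Within distance $Cr$ of the center, the first partial derivatives of $F$ are at most $3$ and the higher ones are $O(\log k)$. So (6) gives $|H|\le CwR$ on a $Cr^8$-dense subset of $Q_1$.

On any cube of side $Cr$ containing $Q_1$, we have $e(H)\le Cr^{J+1}\log k\le w$. Lemma 3 yields $|H|\le CwR$ and $|\nabla H|\le CwR^2$ on that cube.

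Thus $ds'=F'\,ds+o(1)$ with $F'$ bounded. Since $\iota$ is an immersion, the derivative of $s(\theta)$ has a uniformly bounded inverse. The inverse function theorem gives $F^*$. It also shows that the image under $s$ of a cube of side $Cr$ covers the projection of $5\mathcal C$. This proves (7) for $\alpha=0$, and Lemma 3(i) gives the other cases. $\square$

**Theorem 1.** Let $n\ge1$, $m\ge0$, $A\ge1$ and $\gamma>0$. There is $\delta=\delta(n,m,\gamma)>0$ such that the following holds for every wave field $u$ whose front has type at most $m$, and all sufficiently large $k$.

Algorithm 1 reads $u$ at no more than $k^\gamma$ points, chosen independently of $u$. The values may have arbitrary errors up to $k^{-A-n-7}$. With probability at least $1-k^{-\delta/2}$, it uses at most $k^\gamma$ operations and returns a description of $\tilde u$ with
$$
\sup_{z\in\mathbb R^n}|u(z)-\tilde u(z)|\le k^{-A}.
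$$
The nonzero coefficients of $\tilde u$ in (3) have $|j|,|l|\le C/w$ and can be listed in $k^{n/2+\gamma}$ operations. The threshold on $k$ is uniform over small translates of $u$.

*Proof.* Fix a selected cube. We check the hypotheses of Lemma 4 for $W$, with $L=R^3$.

By (4), the phase of $W$ is $k\Psi(s,F(s)+w\nu)$. Its derivatives of order $j$ are at most $Ck(\log k)^j$. Since $\Gamma$ vanishes on the graph of $F^*$, there is a smooth matrix $\mathsf M$, with uniformly bounded derivatives, such that
$$
\Gamma(\rho)/w=\mathsf M(\rho)\big(\nu+(F(s)-F^*(s))/w\big).
$$
By (7), its derivatives of order $1\le j\le J+1$ in $(s,\nu)$ are at most $CR^{3j}$. The chain rule gives the amplitude bounds. Lemma 2(b) gives the required accuracy of the data.

Consider a cube of side $r^6$, with center $(s_1,\nu_1)$, on which $|W|\ge\varepsilon/10$. By Lemma 2(a), there is $s_2$ with $|s_2-s_1|\le r^8$ such that $(s_2,F^*(s_2))$ lies above some $z_i$. The point $(s_2,F(s_2)+w\nu_1)$ is within $CwR^2$ of it. The nearest grid point is therefore visible, and its coordinates are within $Cr^8$ of $(s_1,\nu_1)$. It lies in the cube and belongs to $\mathcal D$.

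Lemmas 4 and 5 now give $|V-\tilde V|\le3\varepsilon$ everywhere. Here we also use that a point of a selected cube with $|\nu|_\infty>R^2$ is at least $cwR^2$ away from $\Lambda_0$, so that $V=O(k^{-\infty})$ there.

The function $\tilde V$ is supported within $CwR^2$ of $\Lambda_1$. That neighborhood contains at most $Ck^{n/2}R^{2n}$ lattice points of (3). The other terms of (3) sum to $O(k^{-\infty})$ by Lemma 1(a). Hence
$$
|u-\tilde u|\le Ck^{n/2}R^{2n}\varepsilon+O(k^{-\infty})\le k^{-A}.
$$

There are $R^{O(1)}$ samples, data points and linear programs. To list the coefficients, run through the selected cubes, the lattice values of $s$, and the $O(R^{2n})$ lattice values of $s'$ with $|\nu|_\infty\le R^2$. This costs $k^{n/2}R^{O(1)}$. Choose $\delta$ so that every $R^{O(1)}$ is at most $k^\gamma$ for large $k$. Finally, translating $u$ only translates $V$ and $\Lambda$, and changes none of the constants. $\square$

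**Remark.** Entries on a grid suffice. Suppose that $\mu|\zeta|\le1/2$ on $\Lambda_0$. By (3), $u$ is within $O(k^{-\infty})$ of a function with frequencies at most $k/\mu$. Shannon interpolation with a Schwartz kernel then computes each sample from $O(R^n)$ values on $\mu k^{-1}\mathbb Z^n$. A matrix obtained by sampling such a wave field on this grid is thus determined, to the same accuracy, by $k^\gamma$ of its entries.

### 3.3 Necessity of finite type

The order of vanishing of a smooth function is upper semicontinuous. So a compact part of a front either has finite type or contains a point where the Jacobian vanishes to infinite order.

**Theorem 2.** Suppose that the Jacobian of $\Lambda$ vanishes to infinite order at some point. Then there is a wave field $u$ with front $\Lambda$ such that the following holds for every fixed $c_0>0$ and large $k$. Any randomized, adaptive algorithm that recovers each function $\pm u(\cdot-z_0)$, $|z_0|\le c_0$, to uniform error $k^{-2}$ with probability $2/3$ must use at least $ck^{1/5}$ values in the worst case.

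*Proof.* Take a chart as in Definition 2.1 in which the point is $\theta_0$. For each fixed $j$ and large $k$, we have $|\det S''|\le k^{-n}$ on $|\theta-\theta_0|_\infty\le k^{-1/j}$. Letting $j$ grow slowly, we obtain this bound on a cube $Q$ of half side $\varrho=k^{-o(1)}$, with $\varrho\to0$.

The amplitude $a=k^{-1}\chi((\theta-\theta_0)/\varrho)$ is bounded in $C^\infty$. Let $u_0$ be the corresponding integral (2). By Plancherel's theorem, $\|u_0\|_{L^2}=k^{-1-o(1)}$.

Let $Z$ be the $k^{-2/5}$-neighborhood of $\nabla S(Q)$. Outside $Z$, each integration by parts in (2) gains $k^{-1/5}$, so $u_0$ is $O(k^{-\infty})$ there in both $L^2$ and $L^\infty$. Hence $u=1_Zu_0$ is a wave field, and $\|u\|_\infty>k^{-2}$.

Cover $Q$ by $Ck^{n/5}$ balls of radius $k^{-1/5}$ centered in $Q$. At each center, $S''$ has a singular value at most $1/k$. By Taylor's formula, the part of $Z$ arising from one ball lies in a box with one side $Ck^{-2/5}$ and the others $Ck^{-1/5}$. Therefore $|Z|\le Ck^{-1/5}$.

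Choose $z_0$ and the sign uniformly. Fix the random choices of an algorithm with at most $q$ queries, and run it with all answers zero. One of its queries lies in $z_0+Z$ with probability at most $Cqk^{-1/5}$. If none does, it gives the same output for both signs, and that output is wrong for at least one. Its average success probability is at most $\frac12+Cqk^{-1/5}$. $\square$

## 4 Hierarchical structure for general sources and targets

When sources and targets occupy the same region, the kernel has a singular direct wave near $x=y$. Waves that return to their source may form caustics in the same place. We first separate the two, and then treat the direct wave level by level. Here $n=2d$, $\zeta=(\xi,\eta)$ and $v=x-y$.

### 4.1 Separation of the near and far fields

**Definition 4.1 (Wave kernel).** A *wave kernel of type at most* $m$ is a family $K=e^{ik\tau}a+K_1$, defined for $x\ne y$, with the following properties.

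(i) $K_1$ is a wave field. Its front $\Lambda$ has type at most $m$ and contains no point with both $x=y$ and $\xi+\eta=0$.

(ii) The amplitude $a$ is supported in a fixed compact subset of an open set $\Omega\subset(0,1)^{2d}$. The phase $\tau$ is real and independent of $k$, and the graph of $\nabla\tau$ over $\Omega\setminus\{x=y\}$ lies in $\Lambda$. In the variables $(y,v)$, on $\Omega$,
$$
|\partial_y^\alpha\partial_v^{\alpha'}\tau|\le C_{\alpha\alpha'}|v|^{1-|\alpha'|},\qquad
|\partial_y^\alpha\partial_v^{\alpha'}a|\le C_{\alpha\alpha'}|v|^{-d-|\alpha'|}. \tag{8}
$$

Let $\Lambda_0$ be the compact set associated with $K_1$. By compactness and (8), every sufficiently small $\mu\in(0,\frac12)$ has these three properties:

- $|\xi+\eta|\le1/\mu$ on $\Lambda_0$;
- $|\xi+\eta|\ge3\mu$ on $\Lambda_0\cap\{|v|\le3\mu^2\}$;
- $|\partial_y\tau|\le\mu/2$ when $|v|\le3\mu^2$, where $v$ is held fixed in the derivative.

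We call such a $\mu$ a *separation constant*. It is an input of the algorithm.

Fix $\vartheta\in C_c^\infty(\mathbb R^d)$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Let $\lambda(\omega)=\sum_{j\in\mathbb Z^d}c_je^{i\mu j\cdot\omega}$ be the periodization of $\vartheta(\omega/\mu)$ with period $2\pi/\mu$. Define
$$
\Pi K(x,y)=\sum_{|j|\le R}c_j\,K(x+\mu j/k,\ y+\mu j/k).
$$
This filter moves the source and the target together, so it does not approach the singularity. Its coefficients are computed to error $O(k^{-\infty})$ by the trapezoidal rule.

**Lemma 6.** For $k^{-A}/4\le|v|\le2\mu^2$, we have $\Pi K=e^{ik\tau}a+O(k^{-\infty})$.

*Proof.* Suppose that a function takes the values $e^{i\mu j\cdot\omega}f(j)$ on the stencil, where $|\partial^\alpha f|\le C_\alpha k^{Ad}w^{|\alpha|}$ for $|j|\le R$. Suppose also that $\lambda$ is constant near $\omega$. Expand $f$ to high order at $0$. The $c_j$ decay rapidly, and $\sum_jc_jj^\alpha e^{i\mu j\cdot\omega}=0$ for $\alpha\ne0$. So the filter returns $\lambda(\omega)f(0)+O(k^{-\infty})$.

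By (8), this applies to $e^{ik\tau}a$ with $\omega=\partial_y\tau$, where $\lambda=1$. It also applies to each packet in the expansion (3) of $K_1$ that meets the stencil and lies within $wR$ of $\Lambda_0$. For such a packet $\omega=\xi+\eta$, and $\lambda$ vanishes nearby. The other packets contribute $O(k^{-\infty})$. $\square$

Put
$$
K_{\rm near}=\vartheta(v/\mu^2)\,e^{ik\tau}a,\qquad K_{\rm far}=K-K_{\rm near}.
$$
By Definition 4.1, $K_{\rm far}$ is a wave field with front $\Lambda$. By Lemma 6, either part can be evaluated at a point with $|v|\ge k^{-A}/4$ from $O(R^d)$ values of $K$.

For dyadic $h$ with $k^{-A}/2<h\le1$, set
$$
K_h=\big(\vartheta(v/h)-\vartheta(2v/h)\big)K_{\rm near}.
$$
There are $O(\log k)$ levels, and they sum to $K_{\rm near}$ when $|v|\ge k^{-A}$.

### 4.2 Efficiency analysis

**Theorem 3.** Let $d\ge1$, $m\ge0$, $A\ge1$ and $\gamma>0$. There are $B=B(d,A)$ and $\delta=\delta(d,m,\gamma)>0$ with the following property. Let $K$ be a wave kernel of type at most $m$, let a separation constant be given, and let $k$ be sufficiently large.

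A random algorithm evaluates $K$ non-adaptively at no more than $k^\gamma$ pairs, with errors up to $k^{-B}$. With probability at least $1-k^{-\delta/2}$, it builds in $k^\gamma$ operations a representation that serves all of the following inputs. For any $N$ targets and $N$ sources in $[0,1]^d$, with each target–source distance either $0$ or at least $k^{-A}$, and any charges $q$, it computes (1) with
$$
\max_i|E_i-\tilde E_i|\le k^{-A}\|q\|_1
$$
in $(N+k^d)k^\gamma$ operations and with no further kernel evaluations.

*Proof.* Use the parameters of Section 2.2 with $A'=(d+1)A+1$ in place of $A$, so that $\varepsilon=k^{-A'-2d}$. Define $B$ by $k^{-B}=k^{-8}\varepsilon^2$.

**Compression.** Apply Algorithm 1 to $K_{\rm far}$. Given $p$, each sample point is uniform on a translate of the unit cube. So some sample has $|v|<k^{-A}/4$ with probability at most $R^{O(1)}/k$. Apart from this event and the failure event of Lemma 2, Theorem 1 gives error $k^{-A'}$.

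For each level consider
$$
W_h(y,v')=h^dK_h(y+hv',y)\quad\text{on }[0,1]^d\times[-2,2]^d .
$$
By (8), it satisfies the derivative bounds of Lemma 4 with $L=1$ on each cube of side $r$ that meets its support. Take data on a grid of spacing $r^3/2$. Compute gradients by difference quotients with step $k^{-5}\varepsilon$, whose errors are at most $Ck^{-3}\varepsilon$. Algorithm 2 then approximates $K_h$ within $3\varepsilon h^{-d}$. All levels together use $R^{O(1)}\log k$ samples and operations.

**Plane wave form of one level.** Divide space into boxes of side
$$
w_h=r^2h(1+kh)^{-1/2}.
$$
Consider an occupied target box and an occupied source box at distance at most $2h$. Their product meets boundedly many of the cubes just used. If none of these has a fitted phase, drop the pair.

Otherwise take the $(x,y)$-gradient of a fitted phase at a point of the pair in its cube. Round it to $\omega\in(r/w_h)\mathbb Z^{2d}$. By Lemma 4 and (8), throughout the pair
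$$
|\omega-k\nabla\tau|\le C\big(R/h+r/w_h+kw_h/h\big)\le Cr/w_h .
$$
For $j\ge2$, the derivatives of order $j$ of $k\tau$ are at most $Ckh^{1-j}\le C(r/w_h)^j$. So the derivatives of order $j$ of $e^{-i\omega\cdot(x,y)}K_h$ are at most $Ch^{-d}(r/w_h)^j$.

Interpolate this function by a tensor polynomial of degree $J$, using the fitted values. The error is at most $Ch^{-d}\varepsilon\le Ck^{-A-3}$. On the pair, $K_h$ is now a plane wave times a polynomial with boundedly many terms.

**Summation.** In each source box, compute the sums of the charges against each monomial and all lattice frequencies in the required range by nonuniform FFTs [22]. Apply the coefficients of the box pairs. Then evaluate in each target box by nonuniform FFTs. To polynomial accuracy, each transform costs its number of points plus its number of frequencies, times a power of $\log k$.

Each box needs at most $C(1+kw_hR)^d$ frequencies. If $kh\ge1$, the total number of frequencies is at most $Ck^dR^{2d}$, and the number of pairs is at most
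$$
C(h/w_h^2)^d\le Ck^dR^{4d}.
$$
If $kh<1$, there are at most $2N$ occupied boxes. Each has $O(1)$ frequencies and $O(R^{2d})$ partners. Every level therefore costs $(N+k^d)R^{O(1)}$.

The far field is applied in the same way from (3), because $\psi$ is a tensor product. There are $Ck^{d/2}$ windows in each variable, each with $Ck^{d/2}$ frequencies, and there are $k^dR^{O(1)}$ coefficients.

It remains to omit coincident pairs. They contribute nothing to the near field, because the box pairs containing them have $K_h=0$ and are dropped. From the far field we must subtract $\tilde K_{\rm far}(x_i,x_i)$ times the total charge at $x_i$. On the diagonal, only $Ck^{d/2}$ pairs of overlapping windows occur in (3). Each carries a trigonometric polynomial in $x$ with $Ck^{d/2}$ frequencies. Nonuniform FFTs evaluate these at the targets within the same cost.

The total error per entry is at most $Ck^{-A'}+Ck^{-A-3}\log k\le k^{-A}$. A sufficiently small $\delta$ gives the stated costs. $\square$

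## 5 Application to Helmholtz Green's functions

Let $d\ge2$, and let $G$ be the outgoing solution of
$$
-\nabla_x\cdot(\mathsf A(x)\nabla_xG)-k^2\mathsf n(x)G=\delta_y .
$$
The matrix $\mathsf A$ is smooth, real, symmetric and positive definite, and $\mathsf n$ is smooth and positive. They equal $I$ and $1$ outside a compact set. We assume that the medium is *nontrapping*: every geodesic of the metric $\mathsf n\mathsf A^{-1}$ leaves every compact set.

**Theorem 4.** Let $X\subset(0,1)^d$ be compact. For every such medium, the conclusion of Theorem 3 holds for $G$ and for points in $X$, with $B=B(d,A)$ and $\delta=\delta(d,\gamma)$. The algorithm evaluates $G$ only in $(0,1)^{2d}$. Its only other information about the medium is a sufficiently small constant $\mu$.

*Proof.* Take $\chi_0\in C_c^\infty((0,1)^d)$ equal to $1$ on $X$, and put $K=k^{-d}\chi_0(x)\chi_0(y)G$. We show that, for every $B$, the function $K$ differs by $O(k^{-B-1})$ from a wave kernel of type at most $d-1$. Theorem 3, with $A+d+1$ in place of $A$, then gives the result.

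Let $\mathcal E(t,x,y)$ be the forward fundamental solution of $\mathsf n\partial_t^2-\nabla\cdot\mathsf A\nabla$. Let $\varphi_t$ be the geodesic flow on unit covectors, and let $\tau$ be the geodesic distance. We use three classical facts.

1. *Nontrapping asymptotics* [23]; see also [24]. If $\beta\in C_c^\infty(\mathbb R)$ equals $1$ near a sufficiently long interval $[0,t_1]$, then
$$
G=\int\beta(t)e^{ikt}\mathcal E\,dt+O(k^{-\infty})
$$
uniformly on the support of $K$.

2. *Propagation* [25]. For $t>0$, $\mathcal E$ is a Fourier integral distribution associated with the geodesic flow. Hence, for $\beta_1\in C_c^\infty(0,\infty)$, the function $\chi_0(x)\chi_0(y)\int\beta_1e^{ikt}\mathcal E\,dt$ is $k^{(d-3)/2}$ times a wave field with front
$$
\Lambda=\{(x,y,\xi,-\eta):\ (x,\xi)=\varphi_t(y,\eta),\ t>0,\ x,y\in(0,1)^d\}.
$$

3. *Hadamard's parametrix* [26, §17.4]. For $t$ below a small $t_0$, $\mathcal E$ is a finite sum of terms
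$$
U_j(x,y)\,\chi_+^{\,j+(1-d)/2}(t^2-\tau^2),\qquad j\ge0,
$$
supported in $t\ge\tau$, plus a remainder of any prescribed finite smoothness. The $U_j$ are smooth, and $\chi_+^\sigma$ is the standard homogeneous distribution of degree $\sigma$ supported in $[0,\infty)$.

For $t\ge0$ write $\beta=\beta_0+\beta_1$, where $\beta_0\in C_c^\infty(-t_0,t_0)$ equals $1$ near $0$. The part with $\beta_1$ is $K_1$.

**The direct wave.** A sufficiently smooth Hadamard remainder contributes $O(k^{-B-1})$. In the other terms, substitute $t=\tau+s$. Apart from smooth factors and $k^{-d}$, each becomes
$$
e^{ik\tau}\,\big\langle\chi_+^\sigma(s),\ e^{iks}\beta_0(\tau+s)(s+2\tau)^\sigma\big\rangle,\qquad\sigma\ge(1-d)/2 .
$$
The distribution $\chi_+^\sigma$ has order at most $d/2$. So the $j$-th derivative in $\tau$ of the bracket is at most $Ck^{d/2}\tau^{-d-j}$.

Near the diagonal, $\tau^2=v^T\mathsf Q(y,v)v$ with $\mathsf Q$ smooth and positive definite. This gives (8) with $\Omega=\{\tau<t_0\}\cap(0,1)^{2d}$. The graph of $\nabla\tau$ is the short-time part of $\Lambda$.

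**The front is embedded.** There are no closed geodesics. So $\Lambda$ contains none of the points excluded in Definition 4.1(i), and its parametrization by $(t,y,\eta)$ is injective. It is an immersion because the flow has no stationary point.

Suppose that points of $\Lambda$ converge to the point with parameters $(t,y,\eta)$. Their initial covectors converge to $(y,\eta)$, and their times are bounded by nontrapping. Any limit $t'\ge0$ of the times satisfies $\varphi_{t'}(y,\eta)=\varphi_t(y,\eta)$, so $t'=t$. Hence $\Lambda$ is embedded.

**The type is at most $d-1$.** This is the classical computation at a conjugate point. Up to a nonvanishing factor, the Jacobian of $(t,y,\eta)\mapsto(x,y)$ is $\det\mathsf Y(t)$. Here $\mathsf Y$ is the $(d-1)\times(d-1)$ matrix of normal Jacobi fields in a parallel orthonormal frame, with $\mathsf Y(0)=0$ and $\mathsf Y'(0)=I$.

The Jacobi equation gives $\mathsf Y^T\mathsf Y'=\mathsf Y'^T\mathsf Y$. Thus $\mathsf Y'(t)$ maps $\ker\mathsf Y(t)$ into the orthogonal complement of the range of $\mathsf Y(t)$. It does so injectively, since a Jacobi field that vanishes together with its derivative is zero. Consequently $\det\mathsf Y$ vanishes at $t$ to order exactly $\dim\ker\mathsf Y(t)\le d-1$. $\square$

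## 6 Conclusion and discussion

For smooth wave fields on an embedded front, uniform sampling remains effective at high frequency once the compression is carried out in phase space. A number of samples below every power of $k$ suffices when the caustics have finite type, and this condition cannot be removed. Green's functions of the nontrapping media of Section 5 always satisfy it. With $N\asymp k^d$ polynomially separated points, their kernel matrices are learned from $N^\gamma$ evaluations and applied in $N^{1+\gamma}$ operations, for every fixed $\gamma>0$.

The results are asymptotic. The polynomial degrees and the threshold on $k$ in our proofs are very large, and we make no claim about practical cross-over sizes. The samples come in clusters and must be accurate to a fixed power of $k$. The summation bound contains $k^d$, so it is not nearly linear for $N\asymp k^{d-1}$ points on a surface.

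Three questions remain open here. The first is whether analytic fields with caustics can be compressed from polylogarithmically many samples. The second is the treatment of intersecting fronts, such as the head waves of sharply layered media. The third is the sampling cost in trapping media.
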